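\documentclass[11pt,oneside]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[paper=a4paper, hscale=0.75, vscale=0.79]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand*\dif{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\exx}{\mathbf{E}}
\DeclareMathOperator{\prr}{\mathbf{P}}
\DeclareMathOperator{\vaa}{var}
\DeclareMathOperator{\loss}{L}
\newcommand{\idc}{\mathrm{I}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\ddist}{\mathrm{P}}
\newcommand{\srisk}{\mathrm{R}_{\sigma}}
\newcommand{\rhat}{\widehat{\mathrm{R}}}
\newcommand{\what}{\widehat{w}}
\newcommand{\sbar}{\overline{\sigma}}
\newcommand{\wass}{\mathrm{W}_{1}}
\newcommand{\defeq}{:=}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
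\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\title{\textbf{Minimax rates for spectral risk-based learning\\ with unbounded convex losses}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how much data is needed to minimize a spectral risk over a convex subset of $\RR^{d}$, given convex losses whose values have a bounded $p$th moment. For $1<p\leq 2$ and every spectral density, we show that the minimax excess risk from $n$ samples is, up to universal constants, the $L^{p/(p-1)}$ norm of the density over the top $d/n$ fraction of quantile levels. A derivative-free procedure based on log-concave sampling attains this rate. In the finite-variance setting of Holland and Haress, it lowers the sample complexity from $O(d^{4}\epsilon^{-8})$ to the optimal $\Theta(d\epsilon^{-2})$. For $p>2$ and Lipschitz densities with slope bounded away from zero, we show that the minimax rate is $n^{-1/2}+(d/n)^{(2p-1)/(3p)}$, so these risks are easier to learn than the expected loss. Both results have high-probability versions with optimal dependence on the confidence level.
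\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A decision rule with a small average loss can still perform very badly on a minority of inputs. Spectral risks \cite{acerbi} let the user say how much this matters, by averaging the quantiles of the loss against a non-decreasing density. The expected loss and the conditional value-at-risk (CVaR) are the two simplest examples. Weighting the upper quantiles more heavily means relying on the part of the distribution that is observed least often, and so it is natural to ask what a given density costs in data, especially when the losses are heavy-tailed.

Holland and Haress \cite{hh} gave an excess risk guarantee for this problem which assumes very little about the losses. The losses are convex in a parameter $w\in\RR^{d}$ and their values have bounded second moments, but no bound on their gradients is given. For Lipschitz densities, their derivative-free mirror descent procedure has expected excess risk of order $\sqrt{d}\,n^{-1/8}$ after $n$ samples, times factors that grow with the diameter of the parameter set. This leaves open what the best rate is, how it depends on the density, and what changes when fewer or more moments are available.

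In this paper we give sharp answers, using a procedure that draws one point from a Gibbs distribution built on a truncated empirical spectral risk. Section \ref{sec:expectation} contains the two main results. The first covers every density and every moment order $1<p\leq 2$. Under the assumptions of \cite{hh} it gives the rate $\sqrt{d/n}$, with no logarithmic factor and no dependence on the diameter. The second shows that when $p>2$, a density that increases steadily makes learning \emph{easier}: the dimension disappears from the $n^{-1/2}$ term, which is impossible for the expected loss or for CVaR. We extend both bounds to high probability in section \ref{sec:highprob}, and give matching lower bounds in section \ref{sec:lower}.

\section{Related work}\label{sec:related}

\paragraph{Learning with spectral risks}

The closest work is \cite{hh}, whose main theorem we improve. Estimation of spectral and other law-invariant risks is treated in \cite{pandey,bartltangpi}, and Khim et al.\ \cite{khim} prove uniform convergence for bounded losses. Mehta et al.\ \cite{mehta} and Ge and Jiang \cite{sorel} give fast algorithms for the \emph{empirical} spectral risk of a fixed dataset. Levy et al.\ \cite{levy} obtain dimension-free population guarantees for CVaR and related objectives, and bound the bias of the plug-in estimator. Their losses are bounded and Lipschitz; under moment conditions alone, dimension-free bounds are ruled out by section \ref{sec:lower}. Cardoso and Xu \cite{cardoso} study risk-averse convex problems with bounded losses and bandit feedback.

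\paragraph{Heavy-tailed and non-Lipschitz losses}

For CVaR with tail probability $\alpha$ and $p<2$ moments, Mulumudi et al.\ \cite{mulumudi} report excess risk bounds of order $\alpha^{-1}((D\log n+\log\delta^{-1})/n)^{1-1/p}$ for classes of pseudo-dimension $D$, along with lower bounds. Arguments based on uniform convergence do not apply to our setting. Indeed, Feldman \cite{feldman} shows that for bounded convex losses without a Lipschitz bound, an empirical risk minimizer can fail at every sample size, already for $d=2$. For the expected loss, Bartl and Mendelson \cite{bartlmendelson} obtain optimal heavy-tailed guarantees under conditions on the gradient and Hessian of the loss near the optimum.

\paragraph{Gibbs distributions}

Comparing an empirical Gibbs distribution with its population counterpart is the localization idea of Catoni \cite{catoni}. Audibert and Catoni \cite{audibert} combined it with truncation to remove logarithmic factors in least squares regression. That a Gibbs distribution at inverse temperature $\beta$ is within $d/\beta$ of optimal for a convex problem goes back to Kalai and Vempala \cite{kalai}. Our Lemma \ref{lem:gibbs} is a variant of these arguments. Our contribution is the analysis specific to spectral risks: the exact dependence on the density when $p\leq 2$, the faster rate when $p>2$, and the corresponding lower bounds.

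\section{Preliminaries}

\subsection{Setup}

Let $\WW\subset\RR^{d}$ be compact and convex. We take its interior to be non-empty; otherwise one works in its affine hull. The loss $\loss:\WW\times\ZZ\to\RR$ is measurable in $z$, and convex and continuous in $w$. The learner receives iid copies $Z_1,\ldots,Z_n$ of $Z\sim\ddist$. For some known $p\in(1,\infty]$ and $s>0$, we assume
\begin{align}\label{eqn:moment}
\sup_{w\in\WW}\|\loss(w;Z)\|_{p}\leq s,
\end{align}
where $\|\cdot\|_p$ is the $L^{p}$ norm. The conjugate exponent is $q$, so that $1/p+1/q=1$.

For a random variable $X$ with distribution function $F_X$ and quantile function $F_X^{-1}$, and a non-negative, non-decreasing weight $\tau$ on $[0,1)$, write
\begin{align*}
\rho_{\tau}(X)\defeq\int_{0}^{1}F_X^{-1}(u)\,\tau(u)\dif u.
\end{align*}
Given values $X_1,\ldots,X_n$, we write $\widehat{X}_n$ for a variable with their empirical distribution. Thus $\rho_{\tau}(\widehat{X}_n)$ is a weighted sum of order statistics. A \emph{spectral density} is a weight $\sigma$ with integral $1$. We assume $\sigma\in L^{q}$, which is what makes $\rho_{\sigma}$ finite on $L^{p}$. The \emph{spectral risk} and the excess risk are
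\begin{align*}
\srisk(w)\defeq\rho_{\sigma}(\loss(w;Z)),\qquad g(w)\defeq\srisk(w)-\inf_{\WW}\srisk.
\end{align*}
For $p\leq 2$, our rates are expressed through the \emph{tail norm}
\begin{align}\label{eqn:tailnorm}
A(\eta)\defeq\left(\int_{1-\eta}^{1}\sigma(u)^{q}\dif u\right)^{1/q},\qquad 0<\eta\leq 1.
\end{align}
Since $A^{q}$ is concave and vanishes at zero, we have
\begin{align}\label{eqn:concave}
A(\theta\eta)\geq\theta^{1/q}A(\eta)\ \text{ for }0<\theta\leq 1,\qquad A(\eta)\geq\eta^{1/q}\|\sigma\|_{q}\geq\eta^{1/q}.
\end{align}

\subsection{Basic properties}

We use three standard facts; see \cite{follmer} for background. First, by the Hardy--Littlewood inequality,
\begin{align}\label{eqn:dual}
\rho_{\tau}(X)=\max_{U}\,\exx[\tau(U)X],
\end{align}
where $U$ ranges over uniform variables on $(0,1)$ coupled with $X$ in any way. The maximum is attained when $X=F_X^{-1}(U)$. In particular $\rho_{\tau}$ is monotone and convex. Second, for bounded $\tau$,
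\begin{align}\label{eqn:wass}
|\rho_{\tau}(X)-\rho_{\tau}(Y)|\leq\|\tau\|_{\infty}\wass(X,Y),\qquad \wass(X,Y)\defeq\int_{\RR}|F_X-F_Y|\leq\exx|X-Y|.
\end{align}
Third, H\"older's inequality gives
\begin{align}\label{eqn:holder}
|\rho_{\sigma}(X)-\rho_{\tau}(X)|\leq\|\sigma-\tau\|_{q}\|X\|_{p}.
\end{align}
It follows that $\srisk$ is convex. It is also continuous. Indeed, $w\mapsto\loss(w;Z)$ is continuous into $L^{1}$ by uniform integrability, so (\ref{eqn:wass}) and (\ref{eqn:holder}) with $\tau=\min\{\sigma,k\}$ and $k\to\infty$ exhibit $\srisk$ as a uniform limit of continuous functions. We fix a minimizer $w^{\ast}$.

The next two lemmas control the plug-in estimator at a single point.

\begin{lem}\label{lem:bias}
Let $\tau$ be a bounded weight, and let $Y_1,\ldots,Y_n$ be iid copies of an integrable $Y$. Then
\begin{align*}
0\leq\rho_{\tau}(Y)-\exx\rho_{\tau}(\widehat{Y}_n)\leq\frac{\|\tau\|_{\infty}}{2}\sqrt{\frac{\vaa Y}{n}}.
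\end{align*}
\end{lem}
\begin{proof}
Let $V$ be uniform and independent of the sample. The order statistic $Y_{(\lceil nV\rceil)}$ has the law of $Y$, so $\exx\rho_{\tau}(\widehat{Y}_n)=\exx[\tau(V)Y_{(\lceil nV\rceil)}]\leq\rho_{\tau}(Y)$ by (\ref{eqn:dual}).

For the second inequality, write $\tau=\int_{0}^{\|\tau\|_{\infty}}\idc_{\{\tau>y\}}\dif y$. By linearity it suffices to treat $\tau=\idc_{(1-\alpha,1)}$ with $0<\alpha<1$. In that case $\rho_{\tau}(\widehat{Y}_n)$ is the maximum of $n^{-1}\sum_i\theta_iY_i$ over $\theta\in[0,1]^{n}$ with $\sum_i\theta_i=n\alpha$. Realize $Y_i=F_Y^{-1}(U_i)$ with iid uniform $U_i$, and let $N$ count the indices with $U_i>1-\alpha$. Let $y_{+}$ and $y_{-}$ be the conditional means of $Y_1$ given $U_1>1-\alpha$ and $U_1\leq 1-\alpha$. Spread weight $\min\{N,n\alpha\}$ evenly over the $N$ counted indices, and weight $(n\alpha-N)_{+}$ evenly over the rest. This choice is feasible, and it gives
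\begin{align*}
\exx\rho_{\tau}(\widehat{Y}_n)\geq\alpha y_{+}-(y_{+}-y_{-})\exx(\alpha-N/n)_{+}\geq\rho_{\tau}(Y)-\frac{y_{+}-y_{-}}{2}\sqrt{\frac{\alpha(1-\alpha)}{n}}.
\end{align*}
Finally, $\alpha(1-\alpha)(y_{+}-y_{-})^{2}\leq\vaa Y$ by the law of total variance.
\end{proof}

\begin{lem}\label{lem:mgf}
Let $G$ be an integrable function of iid $V_1,\ldots,V_n$. Suppose that for each $i$ there is a function $G_i$ of $(V_j)_{j\neq i}$ with $|G-G_i|\leq N(V_i)$, where $N\leq b$ and $\exx N(V_1)^{2}\leq v$. Then
\begin{align*}
\log\exx\mathrm{e}^{\theta(G-\exx G)}\leq\theta^{2}nv\qquad\text{whenever }2b|\theta|\leq 1.
\end{align*}
\end{lem}
\begin{proof}
This is the martingale argument of Yurinskii \cite{yurinskii}. Let $\exx_i$ denote expectation given $V_1,\ldots,V_i$. Since $\exx_iG_i=\exx_{i-1}G_i$, the increment $\exx_iG-\exx_{i-1}G$ equals $\exx_i[G-G_i]-\exx_{i-1}[G-G_i]$. It is therefore bounded by $2b$ and has conditional variance at most $v$. Apply $\mathrm{e}^{x}\leq 1+x+x^{2}$, valid for $|x|\leq 1$, to each increment in turn.
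\end{proof}

Convexity lets us turn pointwise control of this kind into a learning guarantee, without any covering of $\WW$.

\begin{lem}\label{lem:gibbs}
Let $\rhat$ be a random continuous function on $\WW$, bounded below by a constant, and let $\Xi$ be an integrable random variable. Given these, let $\what$ have density proportional to $\exp(-\beta\rhat)$ on $\WW$, where $\beta>0$. Put $\Delta\defeq\srisk-\rhat$, and for a constant $a$ consider the conditions
\begin{align}\label{eqn:cond}
\log\exx\exp\left(\beta[\pm\Delta(w)-\Xi]\right)\leq\beta\left(a+\frac{g(w)}{4}\right)\quad\text{for all }w\in\WW.
\end{align}
\begin{enumerate}
\item[(i)] If (\ref{eqn:cond}) holds with the plus sign and $\exx\rhat\leq\srisk+b$ on $\WW$, then
\begin{align*}
\exx g(\what)\leq 2(a+b+\exx\Xi)+3d/\beta.
\end{align*}
\item[(ii)] If (\ref{eqn:cond}) holds with both signs, then with probability at least $1-\delta$,
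\begin{align*}
g(\what)\leq 4(a+\Xi)+4(d+\log\delta^{-1})/\beta.
\end{align*}
\end{enumerate}
\end{lem}
\begin{proof}
Let $J(t)\defeq\int_{\WW}\mathrm{e}^{-tg}$. For $0<\theta\leq 1$, convexity gives $g(w^{\ast}+\theta(w-w^{\ast}))\leq\theta g(w)$. A change of variables then yields $J(\theta\beta)\leq\theta^{-d}J(\beta)$. The conditional mean of $\mathrm{e}^{\beta g(\what)/2}$ given $(\rhat,\Xi)$ is $N/D$, where
\begin{align*}
N\defeq\int_{\WW}\mathrm{e}^{-\beta g/2+\beta\Delta},\qquad D\defeq\int_{\WW}\mathrm{e}^{-\beta g+\beta\Delta}.
\end{align*}
By (\ref{eqn:cond}) with the plus sign,
\begin{align}\label{eqn:numerator}
\exx[\mathrm{e}^{-\beta\Xi}N]\leq\mathrm{e}^{\beta a}J(\beta/4)\leq 4^{d}\mathrm{e}^{\beta a}J(\beta).
\end{align}

For (i), Jensen's inequality under the density $\mathrm{e}^{-\beta g}/J(\beta)$ gives $\exx\log D\geq\log J(\beta)-\beta b$. Two more uses of Jensen's inequality, with (\ref{eqn:numerator}), give
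\begin{align*}
\frac{\beta}{2}\exx g(\what)\leq\exx\log N-\exx\log D\leq\beta(a+b+\exx\Xi)+d\log 4.
\end{align*}

For (ii), Cauchy--Schwarz gives $J(\beta)^{2}\leq D\int_{\WW}\mathrm{e}^{-\beta g-\beta\Delta}$. Using (\ref{eqn:cond}) with the minus sign,
\begin{align*}
\exx[\mathrm{e}^{-\beta\Xi}/D]\leq\mathrm{e}^{\beta a}J(3\beta/4)/J(\beta)^{2}\leq(4/3)^{d}\mathrm{e}^{\beta a}/J(\beta).
\end{align*}
Combining this with (\ref{eqn:numerator}) by Cauchy--Schwarz, we get
\begin{align*}
\exx\mathrm{e}^{\beta(g(\what)/4-\Xi)}\leq\exx\left[\mathrm{e}^{-\beta\Xi}\sqrt{N/D}\right]\leq(16/3)^{d/2}\mathrm{e}^{\beta a}\leq\mathrm{e}^{d+\beta a}.
\end{align*}
Markov's inequality finishes the proof.
\end{proof}

\section{Guarantees in expectation on $\RR^{d}$}\label{sec:expectation}

We now describe the procedure and state our main results.

\paragraph{Learning algorithm}

Given a bounded weight $\tau$, a floor $-B<0$, and a ceiling $B'\in\{B,\infty\}$, truncate the losses as
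\begin{align*}
Y_i(w)\defeq\min\left\{B',\max\{-B,\loss(w;Z_i)\}\right\}.
\end{align*}
Sort them as $Y_{(1)}(w)\leq\cdots\leq Y_{(n)}(w)$, and form the empirical spectral risk
\begin{align}\label{eqn:objective}
\rhat_{B'}(w)\defeq\sum_{i=1}^{n}Y_{(i)}(w)\int_{(i-1)/n}^{i/n}\tau(u)\dif u.
\end{align}
Algorithm \ref{algo:gibbs} samples from the associated Gibbs distribution. In this section we take $B'=\infty$. Truncation from below preserves convexity, so $\rhat_{\infty}$ is convex and the distribution to be sampled is log-concave.

\begin{algorithm}[t!]
\caption{Derivative-free Gibbs learner for spectral risks.}
\label{algo:gibbs}
\begin{algorithmic}
\State \textbf{inputs:} sample $Z_1,\ldots,Z_n$, weight $\tau$, levels $B$ and $B'$, inverse temperature $\beta$.
\State Define $\rhat_{B'}$ by (\ref{eqn:objective}).
\State Draw $\what$ from the density on $\WW$ proportional to $\exp(-\beta\rhat_{B'}(w))$.
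\State \textbf{return:} $\what$.
\end{algorithmic}
\end{algorithm}

\paragraph{Technical conditions}

The parameters depend on a number $\eta\in[1/n,1]$, and we distinguish two regimes. When $1<p\leq 2$, we need no further conditions, and we set
\begin{align}\label{eqn:param_heavy}
\tau=\min\{\sigma,\sigma(1-\eta)\},\qquad B=s\eta^{-1/p},\qquad\beta=\frac{n\eta}{2sA(\eta)}.
\end{align}
When $2<p\leq\infty$, we consider bounded densities that are \emph{strongly increasing}. That is, for some $\mu>0$,
\begin{align}\label{eqn:strong}
\sigma\leq\sbar<\infty,\qquad\sigma(v)-\sigma(u)\geq\mu(v-u)\quad\text{for }0\leq u\leq v<1.
\end{align}
In this regime we put $\gamma\defeq 2/3-1/(3p)\in(1/2,2/3]$ and set
\begin{align}\label{eqn:param_light}
\tau=\sigma,\qquad B=s\eta^{\gamma-1},\qquad\beta=\frac{n}{4\sbar B}.
\end{align}
In both regimes the loss distributions may have atoms, and the loss is never evaluated outside $\WW$.

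\begin{thm}[Arbitrary densities]\label{thm:heavy}
Let $1<p\leq 2$ and $n\geq d$. Run Algorithm \ref{algo:gibbs} with $B'=\infty$ and the parameters (\ref{eqn:param_heavy}) for $\eta=d/n$. Then
\begin{align*}
\exx\left[\srisk(\what)-\srisk(w^{\ast})\right]\leq 16\,s\left(\int_{1-d/n}^{1}\sigma(u)^{q}\dif u\right)^{1/q}.
\end{align*}
\end{thm}

\begin{thm}[Faster rates for strongly increasing densities]\label{thm:light}
Let $2<p\leq\infty$ and $n\geq d$, and assume (\ref{eqn:strong}). Run Algorithm \ref{algo:gibbs} with $B'=\infty$ and the parameters (\ref{eqn:param_light}) for $\eta=d/n$. Then
\begin{align*}
\exx\left[\srisk(\what)-\srisk(w^{\ast})\right]\leq C\,s\left[\frac{1}{\sqrt{n}}+\left(\frac{d}{n}\right)^{\frac{2}{3}-\frac{1}{3p}}\right],
\end{align*}
where $C$ depends only on $p$, $\sbar$ and $\mu$.
\end{thm}

Proofs of all theorems are in the appendix. The idea behind Theorem \ref{thm:light} is as follows. Minimax duality supplies a single ranking $U$ of the data which is nearly least favorable. When $\sigma$ is strongly increasing, the loss of every near-optimal $w$ must be close to a monotone function of this same $U$. Monotone functions of one variable can be estimated uniformly at rate $n^{-1/2}$, and the dimension affects only the small remainder.

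\paragraph{Sample complexity}

The main theorem of \cite{hh} assumes that $\sigma$ is $\lambda$-Lipschitz, that the distribution functions of the losses are invertible and differentiable, and that (\ref{eqn:moment}) holds with $p=2$ on the unit neighborhood of $\WW$. It yields excess risk $\epsilon$ from $O(d^{4}\epsilon^{-8})$ samples, with the diameter of $\WW$ treated as a constant. For such a density, integrating $\sigma(u)\geq(\sigma(1)-\lambda(1-u))_{+}$ shows that $\sigma(1)\leq\max\{2,\sqrt{2\lambda}\}$. Theorem \ref{thm:heavy} therefore gives
\begin{align}\label{eqn:corollary}
\exx\left[\srisk(\what)-\srisk(w^{\ast})\right]\leq 16\,s\max\{2,\sqrt{2\lambda}\}\sqrt{\frac{d}{n}},
\end{align}
so $O(d\epsilon^{-2})$ samples suffice, whatever the diameter. The exponential density $\sigma(u)\propto\mathrm{e}^{cu}$, $c>0$, used in the experiments of \cite{hh} also satisfies (\ref{eqn:strong}). For this density, Theorem \ref{thm:light} gives sample complexity $O(\epsilon^{-2}+d\epsilon^{-12/7})$ under four moments, and $O(\epsilon^{-2}+d\epsilon^{-3/2})$ for bounded losses.

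\paragraph{Comparison with derivative-free methods}

One evaluation of $\rhat_{\infty}$ takes $n$ loss values and a sort. Suppose that $\WW$ is given by a membership oracle, and lies between Euclidean balls of radii $r_1\leq r_2$ about a known point $w_0$. Let $H$ be the largest value of $\rhat_{\infty}$ at the $2d$ points $w_0\pm r_1e_j$. Then $\rhat_{\infty}\leq H$ on the ball of radius $r_1/\sqrt{d}$ about $w_0$, and $\rhat_{\infty}\geq-B$ everywhere. Standard algorithms for minimizing a convex function \cite{lsv} and for rounding and sampling a log-concave density \cite{lv,kook} thus apply. They use only function values, and return a point within total variation $\zeta$ of the target after a number of evaluations polynomial in
\begin{align*}
d,\qquad\log(r_2/r_1),\qquad\log(2+\beta(H+B)),\qquad\log\zeta^{-1}.
\end{align*}
Since $\exx|H|\leq 2ds\|\sigma\|_q$, the mean of $\beta(H+B)$ is at most polynomial in $n$. Taking $\zeta=1/n$ adds at most $2s\|\sigma\|_q/n$ to the expected excess risk, which affects only the constants in Theorems \ref{thm:heavy} and \ref{thm:light}. In the setting of (\ref{eqn:corollary}), the expected number of loss evaluations is therefore $\mathrm{poly}(d)\,\epsilon^{-2}$ up to logarithms.

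The procedure of \cite{hh} has much cheaper steps, and evaluates each sample at one point only, whereas ours stores and reuses the sample. Some reuse is necessary for (\ref{eqn:corollary}). If the loss is a fixed convex function plus Gaussian noise, then $\srisk$ equals that function plus a constant, and one evaluation per sample forces $\Omega(d^{2}\epsilon^{-2})$ samples \cite{shamir}.

\begin{rmk}[Non-Lipschitz densities]
Theorem \ref{thm:heavy} also covers densities excluded in \cite{hh}. For CVaR with tail probability $\alpha\geq d/n$, the bound is $16s\alpha^{-1}(d/n)^{1-1/p}$. For the unbounded density $\sigma(u)=a(1-u)^{a-1}$ with $1/p<a<1$, it is of order $s(d/n)^{a-1/p}$.
\end{rmk}

\section{High-probability guarantees}\label{sec:highprob}

Repeating a learner and validating the results multiplies $d$ by $\log\delta^{-1}$. If we instead truncate the losses from above as well, the two quantities are only added.

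\begin{thm}\label{thm:highprob}
Let $0<\delta<1$, and suppose $\eta\defeq(d+\log\delta^{-1})/n\leq 1$. Run Algorithm \ref{algo:gibbs} with $B'=B$.
\begin{enumerate}
\item[(a)] If $1<p\leq 2$ and the parameters are (\ref{eqn:param_heavy}), then with probability at least $1-\delta$,
\begin{align*}
\srisk(\what)-\srisk(w^{\ast})\leq 20\,s\,A\left(\frac{d+\log\delta^{-1}}{n}\right).
\end{align*}
\item[(b)] If $2<p\leq\infty$, condition (\ref{eqn:strong}) holds, and the parameters are (\ref{eqn:param_light}), then with probability at least $1-2\delta$,
\begin{align*}
\srisk(\what)-\srisk(w^{\ast})\leq C\,s\left[\sqrt{\frac{1+\log\delta^{-1}}{n}}+\left(\frac{d}{n}\right)^{\frac{2}{3}-\frac{1}{3p}}\right],
\end{align*}
where $C$ depends only on $p$, $\sbar$ and $\mu$.
\end{enumerate}
\end{thm}

The function $\rhat_{B}$ need not be convex, and we make no claim about the running time of this variant.

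\section{Matching lower bounds}\label{sec:lower}

The preceding rates cannot be improved, even for linear regression with the absolute loss, and even by a learner that sees the data in full and has unlimited computation.

\begin{thm}\label{thm:lower}
Let $\loss(w;(x,y))=|\langle x,w\rangle-y|$, let $0<\delta\leq 1/8$, and let $n\geq d+\log\delta^{-1}$. In each case below, for every possibly randomized learner $\what$ with values in $\WW$, there is a distribution $\ddist$ for which the stated event has probability greater than $\delta$. This $\ddist$ satisfies (\ref{eqn:moment}) on the whole unit neighborhood of $\WW$.
\begin{enumerate}
\item[(a)] For $1<p\leq 2$, any spectral density $\sigma\in L^{q}$, and $\WW$ the Euclidean unit ball,
\begin{align*}
\srisk(\what)-\srisk(w^{\ast})\geq\frac{s}{48}\,A\left(\frac{d+\log\delta^{-1}}{n}\right).
\end{align*}
\item[(b)] For $2<p\leq\infty$, any $\lambda$-Lipschitz density satisfying (\ref{eqn:strong}), and $\WW=[-1,1]^{d}$,
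\begin{align*}
\srisk(\what)-\srisk(w^{\ast})\geq c\,s\left[\sqrt{\frac{\log\delta^{-1}}{n}}+\left(\frac{d}{n}\right)^{\frac{2}{3}-\frac{1}{3p}}\right],
\end{align*}
where $c>0$ depends only on $\lambda$ and $\mu$.
\end{enumerate}
\end{thm}

Taking $\delta=1/8$ shows that Theorems \ref{thm:heavy} and \ref{thm:light} are minimax optimal for $n\geq d+3$. Part (a) persists, with a slightly smaller constant, under the regularity assumptions of \cite{hh}. To see this, add a small independent Gaussian variable to the loss. This makes every distribution function smooth and strictly increasing, gives the learner no information, and changes moments and risks by arbitrarily little. In view of (\ref{eqn:concave}), the sample complexity of the problem posed in \cite{hh} is therefore $\Theta(d\epsilon^{-2})$.

\begin{rmk}[Flat densities]\label{rmk:flat}
The slope condition in Theorem \ref{thm:light} cannot simply be dropped. If $\sigma$ is constant on an interval $(1-u_0,1)$, as it is for the expected loss and for CVaR, then the minimax rate is of order $\sqrt{d/n}$ even for bounded losses. We verify this at the end of the appendix.
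\end{rmk}

\section{Concluding remarks}

For convex losses with a bounded moment of order $p\leq 2$, we have found the minimax excess risk for every spectral density, up to universal constants (Theorems \ref{thm:heavy}, \ref{thm:highprob} and \ref{thm:lower}). In this range, only the size of the density near $1$ matters. With more moments its slope matters too, and we have found the minimax rate for Lipschitz, strongly increasing densities (Theorem \ref{thm:light}).

Several questions are not settled here. For $p>2$ we do not have a formula that covers all densities. Our bounds are optimal for the worst parameter set in each dimension, and particular sets may allow better rates. Finally, Algorithm \ref{algo:gibbs} needs to know $p$ and $s$, and makes many passes over the data. It would be useful to know whether a single-pass method can attain the rate of Theorem \ref{thm:light}.

\appendix

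\section{Detailed proofs}

Dividing the loss by $s$, we assume $s=1$ throughout. We will use the bound
\begin{align}\label{eqn:trunc}
\exx(|X|-B)_{+}\leq B^{1-p}\qquad\text{for }\|X\|_p\leq 1,\ p<\infty.
\end{align}
For $p=\infty$ and $B\geq 1$, the left side is zero.

\subsection{Proofs from section \ref{sec:expectation}}

In each of the next two proofs, all steps but the last hold for every $\eta\in[1/n,1]$. We reuse them for Theorem \ref{thm:highprob}.

\begin{proof}[Proof of Theorem \ref{thm:heavy}]
We check the conditions of Lemma \ref{lem:gibbs} with $\Xi=0$. Write $A=A(\eta)$ and $c=\sigma(1-\eta)$, so that $\tau\leq c$. Monotonicity of $\sigma$ gives $c\eta^{1/q}\leq A$. With $B=\eta^{-1/p}$, it follows that
\begin{align}\label{eqn:identities}
cB^{1-p}=cB\eta\leq A,\qquad c^{2}B^{2-p}\eta\leq A^{2}.
\end{align}
Fix $w\in\WW$, and put $X=\loss(w;Z)$, $Y'=\max\{-B,X\}$ and $Y=\min\{B,Y'\}$. Then $\rhat_{\infty}(w)=\rho_{\tau}(\widehat{Y}'_n)$ and $\rhat_{B}(w)=\rho_{\tau}(\widehat{Y}_n)$.

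\paragraph{Step 1: bias}

The function $\sigma-\tau$ vanishes on $[0,1-\eta]$ and lies between $0$ and $\sigma$ elsewhere, so $\|\sigma-\tau\|_q\leq A$. By (\ref{eqn:holder}), $\rho_{\tau}(X)$ is within $A$ of $\srisk(w)$. By (\ref{eqn:wass}), (\ref{eqn:trunc}) and (\ref{eqn:identities}), both $\rho_{\tau}(Y')$ and $\rho_{\tau}(Y)$ are within $A$ of $\rho_{\tau}(X)$. Moreover $\exx Y^{2}\leq B^{2-p}$ and $1/n\leq\eta$, so $c\sqrt{\vaa(Y)/n}\leq A$. Lemma \ref{lem:bias} now gives
\begin{align}\label{eqn:heavy_bias}
\exx\rhat_{\infty}(w)\leq\srisk(w)+2A,\qquad|\exx\rhat_{B}(w)-\srisk(w)|\leq\frac{5}{2}A.
\end{align}

\paragraph{Step 2: fluctuations}

By (\ref{eqn:wass}), replacing $Y_i$ with zero changes $G=n\rhat_{B}(w)$ by at most $c|Y_i|$. We apply Lemma \ref{lem:mgf} with $b=cB$, $v=c^{2}B^{2-p}$ and $|\theta|=\beta/n=\eta/(2A)$. By (\ref{eqn:identities}), we have $2b|\theta|\leq 1$ and $\theta^{2}nv\leq\beta A/2$. Together with (\ref{eqn:heavy_bias}), this yields
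\begin{align}\label{eqn:heavy_mgf}
\log\exx\exp\left(\pm\beta[\srisk(w)-\rhat_{B}(w)]\right)\leq 3\beta A.
\end{align}

\paragraph{Step 3: conclusion}

Since $\rhat_{\infty}\geq\rhat_{B}$, the plus-sign case of (\ref{eqn:heavy_mgf}) also holds for $\rhat_{\infty}$. Lemma \ref{lem:gibbs}(i) thus applies with $a=3A$ and $b=2A$. For $\eta=d/n$ we have $d/\beta=2A$, and hence $\exx g(\what)\leq 10A+6A$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:light}]
We write $C$ for constants depending only on $p$, $\sbar$ and $\mu$. Put $\varepsilon=\eta^{\gamma}$ and $T=\eta^{-1/(3p)}\geq 1$, and recall that $B=\varepsilon/\eta\geq 1$. Comparing exponents and using $p>2$, we find
\begin{align}\label{eqn:scales}
T^{3}=\varepsilon B^{2},\qquad\text{and for }p<\infty,\qquad T^{2-p}=\varepsilon B,\quad B^{1-p}\leq\varepsilon.
\end{align}

\paragraph{Step 1: a common ranking of the data}

Let $\mathcal{K}$ be the convex set of Markov kernels that generate a variable $U$ from $Z$ in such a way that $U$ is marginally uniform on $(0,1)$. The quantity $\exx[\sigma(U)\loss(w;Z)]$ is affine in the kernel. It is convex and continuous in $w$, because $\sigma$ is bounded and non-negative. By (\ref{eqn:dual}), its supremum over $\mathcal{K}$ is $\srisk(w)$.

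Fan's minimax theorem \cite{fan} allows minimum and supremum to be exchanged for a function that is convex and continuous on a compact convex set in one argument, and concave on an arbitrary convex set in the other. Hence
\begin{align*}
\sup_{\mathcal{K}}\,\min_{w\in\WW}\exx[\sigma(U)\loss(w;Z)]=\srisk(w^{\ast}).
\end{align*}
Fix a kernel that attains this supremum to within $\varepsilon$. Then
\begin{align}\label{eqn:saddle}
\srisk(w)-\exx[\sigma(U)\loss(w;Z)]\leq g(w)+\varepsilon\qquad\text{for all }w\in\WW.
\end{align}
Extend the sample to iid pairs $(Z_i,U_i)$ using this kernel. The $U_i$ appear only in the analysis.

\paragraph{Step 2: losses are close to monotone functions of $U$}

Fix $w$, and let $X=\loss(w;Z)$ have distribution function $F$. Define $X^{\uparrow}\defeq F^{-1}(U)$. It has the same law as $X$, and $X^{\uparrow}\leq t$ holds exactly when $U\leq F(t)$. Because the laws agree, the events
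\begin{align*}
E_t\defeq\{X\leq t<X^{\uparrow}\}\subset\{U>F(t)\},\qquad E'_t\defeq\{X^{\uparrow}\leq t<X\}\subset\{U\leq F(t)\}
\end{align*}
have a common probability $m(t)\leq\min\{F(t),1-F(t)\}$. Since $U$ is uniform and $\sigma$ satisfies (\ref{eqn:strong}),
\begin{align*}
\exx\left[\sigma(U)(\idc_{E_t}-\idc_{E'_t})\right]\geq\int_{F(t)}^{F(t)+m(t)}\sigma-\int_{F(t)-m(t)}^{F(t)}\sigma\geq\mu\,m(t)^{2}.
\end{align*}
This parallels the use of margin conditions in classification \cite{tsybakov04}. Now $X^{\uparrow}-X=\int(\idc_{E_t}-\idc_{E'_t})\dif t$ and $\exx[\sigma(U)X^{\uparrow}]=\srisk(w)$. Integrating over $t$ and using (\ref{eqn:saddle}), we obtain
\begin{align}\label{eqn:margin}
\mu\int_{\RR}m(t)^{2}\dif t\leq g(w)+\varepsilon.
\end{align}

For real $x<y$ we have $(y-x)^{2}\leq 4\int_{x}^{y}|t|\dif t$. Therefore
\begin{align*}
v(w)\defeq\exx(X-X^{\uparrow})^{2}\leq 8\int_{\RR}|t|\,m(t)\dif t.
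\end{align*}
By Cauchy--Schwarz and (\ref{eqn:margin}), the integral over $|t|\leq T$ is at most $\sqrt{T^{3}(g(w)+\varepsilon)/\mu}$. The integral over $|t|>T$ is at most
\begin{align*}
\int_{T}^{\infty}t\prr\{|X|\geq t\}\dif t\leq\frac{1}{2}\exx\left[X^{2}\idc_{\{|X|>T\}}\right],
\end{align*}
which is at most $T^{2-p}/2$ for $p<\infty$, and is zero for $p=\infty$. With (\ref{eqn:scales}), we conclude that
\begin{align}\label{eqn:variance}
\frac{v(w)}{4B}\leq 2\sqrt{\frac{\varepsilon(g(w)+\varepsilon)}{\mu}}+\varepsilon.
\end{align}

\paragraph{Step 3: splitting the estimation error}

Let $Y$ and $Y^{\uparrow}$ be the truncations of $X$ and $X^{\uparrow}$ to $[-B,B]$, and let $Y_i$ and $Y^{\uparrow}_i$ be their values at $(Z_i,U_i)$. By (\ref{eqn:trunc}) and (\ref{eqn:scales}), $\exx|X-Y|\leq\varepsilon$. Thus (\ref{eqn:wass}) and the triangle inequality give
\begin{align}\label{eqn:split}
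|\srisk(w)-\rhat_{B}(w)|\leq\sbar\left[\varepsilon+\wass(Y,\widehat{Y}^{\uparrow}_n)+\wass(\widehat{Y}^{\uparrow}_n,\widehat{Y}_n)\right].
\end{align}

\paragraph{Step 4: the monotone part, uniformly in $w$}

Put $r=\min\{p,4\}$ and $\kappa=1/4+1/(2r)$, so that $1/r<\kappa<1/2$. Write $\underline{u}=\min\{u,1-u\}$. Markov's inequality gives $\underline{F(t)}\leq\min\{1,|t|^{-r}\}$, and hence
\begin{align}\label{eqn:integrable}
\int_{\RR}\sqrt{m(t)}\dif t\leq\int_{\RR}\underline{F(t)}^{\,\kappa}\dif t\leq C.
\end{align}
Let $H_n$ be the empirical distribution function of $U_1,\ldots,U_n$, and define
\begin{align*}
\omega(u)\defeq\max\{\underline{u}^{\kappa},1/B\},\qquad\Xi_0\defeq\sup_{0\leq u\leq 1}\frac{|H_n(u)-u|}{\omega(u)}.
\end{align*}
The variable $\Xi_0$ does not depend on $w$. On $[-B,B)$, the distribution functions of $Y$ and $\widehat{Y}^{\uparrow}_n$ are $F(t)$ and $H_n(F(t))$, and outside this interval they agree. By (\ref{eqn:integrable}),
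\begin{align}\label{eqn:monotone}
\wass(Y,\widehat{Y}^{\uparrow}_n)\leq\Xi_0\int_{-B}^{B}\omega(F(t))\dif t\leq C_1\Xi_0,
\end{align}
where $C_1$ depends only on $p$.

The process $(H_n(u)-u)/(1-u)$ is a martingale on $[0,1)$ with second moment $u/(n(1-u))$. Doob's $L^{2}$ inequality gives $\exx\sup_{u\leq x}|H_n(u)-u|\leq\sqrt{8x/n}$ for $x\leq 1/2$. Summing over the intervals $[2^{-j-1},2^{-j}]$ and using symmetry about $1/2$, we get
\begin{align}\label{eqn:xi}
\exx\Xi_0\leq 2\sum_{j\geq 1}2^{(j+1)\kappa}\sqrt{\frac{8\cdot 2^{-j}}{n}}\leq\frac{C}{\sqrt{n}}.
\end{align}

\paragraph{Step 5: the remainder, at a fixed $w$}

Let $\zeta_i(t)=\idc_{\{Y_i\leq t\}}-\idc_{\{Y^{\uparrow}_i\leq t\}}$, and put
\begin{align*}
G\defeq n\,\wass(\widehat{Y}^{\uparrow}_n,\widehat{Y}_n)=\int_{\RR}\Big|\sum_{i=1}^{n}\zeta_i(t)\Big|\dif t.
\end{align*}
For each $t$, the $\zeta_i(t)$ are iid with mean zero and variance at most $2m(t)$. So $\exx G\leq C\sqrt{n}$ by (\ref{eqn:integrable}). Deleting the $i$th summand changes $G$ by at most $\int|\zeta_i|=|Y_i-Y^{\uparrow}_i|$. This is at most $2B$, and its second moment is at most $v(w)$. We may therefore apply Lemma \ref{lem:mgf} with $\theta=\beta\sbar/n=1/(4B)$. Using (\ref{eqn:variance}), and then $2xy\leq x^{2}/4+4y^{2}$, we get
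\begin{align*}
\log\exx\mathrm{e}^{\theta(G-\exx G)}\leq\beta\sbar\,\frac{v(w)}{4B}\leq\beta\left[\frac{g(w)+\varepsilon}{4}+\frac{4\sbar^{2}\varepsilon}{\mu}+\sbar\varepsilon\right].
\end{align*}
Set $\Xi=\sbar C_1\Xi_0$. Combining the last display with (\ref{eqn:split}) and (\ref{eqn:monotone}) yields, for all $w\in\WW$,
\begin{align}\label{eqn:light_mgf}
\log\exx\exp\left(\beta\left[|\srisk(w)-\rhat_{B}(w)|-\Xi\right]\right)\leq\beta\left(a+\frac{g(w)}{4}\right),\qquad a=C\left(\varepsilon+\frac{1}{\sqrt{n}}\right).
\end{align}

\paragraph{Step 6: conclusion}

Since $\rhat_{\infty}\geq\rhat_{B}$, inequality (\ref{eqn:light_mgf}) implies (\ref{eqn:cond}) with the plus sign for $\rhat_{\infty}$. Lemma \ref{lem:bias}, with (\ref{eqn:wass}), (\ref{eqn:trunc}) and (\ref{eqn:scales}), gives
\begin{align*}
\exx\rhat_{\infty}(w)\leq\rho_{\sigma}(\max\{-B,X\})\leq\srisk(w)+\sbar\varepsilon.
\end{align*}
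For $\eta=d/n$ we have $d/\beta=4\sbar\varepsilon$. Lemma \ref{lem:gibbs}(i) and (\ref{eqn:xi}) now give $\exx g(\what)\leq C(\varepsilon+n^{-1/2})$.
\end{proof}

\subsection{Proofs from section \ref{sec:highprob}}

\begin{proof}[Proof of Theorem \ref{thm:highprob}]
Write $\ell=\log\delta^{-1}$, so that $n\eta=d+\ell$.

For (a), inequality (\ref{eqn:heavy_mgf}) gives (\ref{eqn:cond}) for both signs, with $\Xi=0$ and $a=3A(\eta)$. Since $(d+\ell)/\beta=2A(\eta)$, Lemma \ref{lem:gibbs}(ii) gives the bound $12A(\eta)+8A(\eta)$.

For (b), we have $(d+\ell)/\beta=4\sbar\varepsilon$. By (\ref{eqn:light_mgf}) and Lemma \ref{lem:gibbs}(ii),
\begin{align*}
g(\what)\leq C(\varepsilon+n^{-1/2}+\Xi_0)
\end{align*}
with probability at least $1-\delta$. It remains to bound $\Xi_0$. Deleting the $i$th summand from $n\Xi_0=\sup_u|\sum_j(\idc_{\{U_j\leq u\}}-u)|/\omega(u)$ changes it by at most
\begin{align*}
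N(U_i)\defeq\sup_{u}\frac{|\idc_{\{U_i\leq u\}}-u|}{\omega(u)}\leq\min\{B,\underline{U_i}^{-\kappa}\}.
\end{align*}
The bound $B$ holds because $\omega\geq 1/B$. For the other bound, take $u\leq 1/2$. The ratio is at most $u^{-\kappa}\leq U_i^{-\kappa}$ if $U_i\leq u$, and at most $1$ otherwise. The case $u>1/2$ is symmetric.

Since $2\kappa<1$, we have $\exx N(U_i)^{2}\leq C$. Apply Lemma \ref{lem:mgf} and Markov's inequality with $\theta=\min\{1/(2B),\sqrt{\ell/n}\}$. With probability at least $1-\delta$,
\begin{align*}
\Xi_0\leq\exx\Xi_0+C\theta+\frac{\ell}{n\theta}\leq C\sqrt{\frac{1+\ell}{n}}+\frac{2B\ell}{n}.
\end{align*}
Finally, $B\ell/n\leq B\eta=\varepsilon$, and $\varepsilon\leq(d/n)^{\gamma}+\sqrt{\ell/n}$ because $1/2<\gamma<1$ and $\ell\leq n$. A union bound completes the proof.
\end{proof}

\subsection{Proofs from section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
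We use the standard hypercube and two-point reductions \cite[Ch.~2]{tsybakov09}. Hiding the signal in rare events, as we do in Steps 1 and 2, is familiar from heavy-tailed mean estimation \cite{devroye,cherapanamjeri}.

Write $\ell=\log\delta^{-1}$. For $\theta\in\{-1,1\}^{d}$, let $h_{\theta}(w)$ be the fraction of coordinates $j$ with $\theta_jw_j\leq 0$. Since $0\leq h_{\theta}\leq 1$,
\begin{align}\label{eqn:reverse}
\exx h_{\theta}(\what)\geq\frac{1}{4}\quad\text{implies}\quad\prr\left\{h_{\theta}(\what)\geq\frac{1}{8}\right\}\geq\frac{1}{7}>\delta.
\end{align}
We will draw $\theta$ at random; a probability bound that holds on average then holds for some fixed $\theta$. Below, $I$ is uniform on $\{1,\ldots,d\}$.

\paragraph{Step 1: construction for (a)}

Fix $0<\alpha\leq 1$. Let $U$ be uniform on $(0,1)$ and independent of $I$, and put
\begin{align*}
V=\left(\sigma(U)/A(\alpha)\right)^{q-1}\idc_{\{U>1-\alpha\}}.
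\end{align*}
Then $\exx V^{p}=1$ and $\exx[\sigma(U)V]=A(\alpha)$. Let $\ddist_{\theta}$ be the law of $(x,y)=(V/3)(\sqrt{d}\,e_I,\theta_I)$, so that $\loss(w;Z)=(V/3)|\sqrt{d}\,w_I-\theta_I|$. As $p\leq 2$, for every $w$ of Euclidean norm at most $2$ we have
\begin{align*}
\|\loss(w;Z)\|_{p}\leq\frac{1}{3}\Big(\sum_{j=1}^{d}(w_j-\theta_j/\sqrt{d})^{2}\Big)^{1/2}\leq 1.
\end{align*}
The risk is non-negative and vanishes at $\theta/\sqrt{d}\in\WW$. By (\ref{eqn:dual}),
\begin{align}\label{eqn:lower_a}
g(w)\geq\exx[\sigma(U)\loss(w;Z)]\geq\frac{1}{3}A(\alpha)\,h_{\theta}(w).
\end{align}

\paragraph{Step 2: proof of (a)}

Let $\eta=(d+\ell)/n$, and note that $q\geq 2$.

Suppose first that $d\geq\ell$. Take $\alpha=d/(2n)\geq\eta/4$ and $\theta$ uniform on the hypercube. For each $j$, with probability at least $1-n\alpha/d=1/2$, no observation has both $I=j$ and $U>1-\alpha$. Given this event, the data is independent of $\theta_j$, so $\theta_j\what_j\leq 0$ with conditional probability at least $1/2$. Thus $\exx h_{\theta}(\what)\geq 1/4$. By (\ref{eqn:reverse}), (\ref{eqn:lower_a}) and (\ref{eqn:concave}), we have $g(\what)\geq A(\eta)/48$ with probability greater than $\delta$.

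Suppose next that $d<\ell$. Take $\alpha=\ell/(4n)\in[\eta/8,1/4]$ and $\theta=\pm(1,\ldots,1)$ with a uniform sign. With probability at least $(1-\alpha)^{n}\geq\mathrm{e}^{-2\alpha n}=\sqrt{\delta}$, every observation is zero. Since $h_{\theta}+h_{-\theta}\geq 1$, we get $h_{\theta}(\what)\geq 1/2$ with probability at least $\sqrt{\delta}/2>\delta$. On that event, $g(\what)\geq A(\eta)/(6\sqrt{8})\geq A(\eta)/48$.

\paragraph{Step 3: the dimension term in (b)}

Fix $0<\alpha\leq 1$ and $0<\nu\leq 1/2$, and put $T=\alpha^{-1/p}$. Let $\xi\in\{-1,1\}$ have conditional mean $\nu\theta_I$ given $I$. Let $V$ be Bernoulli with mean $\alpha$, independent of $(I,\xi)$. Take $(x,y)=(TV/3)(e_I,\xi)$. On $[-2,2]^{d}$ the loss is at most $TV$, so the moment bound holds.

On $\WW$ the loss equals $(TV/3)(1-\xi w_I)$, and therefore
\begin{align*}
\exx\loss(w;Z)-\exx\loss(\theta;Z)=\frac{T\alpha\nu}{3d}\sum_{j=1}^{d}(1-\theta_jw_j)\geq\frac{T\alpha\nu}{3}\,h_{\theta}(w).
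\end{align*}
The quantile function of the loss vanishes on $(0,1-\alpha)$ and takes values in $[0,2T/3]$. Since $0\leq\sigma(1)-\sigma(u)\leq\lambda(1-u)$, it follows that
\begin{align*}
0\leq\sigma(1)\exx\loss(w;Z)-\srisk(w)\leq\frac{\lambda T\alpha^{2}}{3}.
\end{align*}
Using $\sigma(1)\geq 1$, we conclude that
\begin{align}\label{eqn:lower_b}
g(w)\geq\srisk(w)-\srisk(\theta)\geq\frac{\alpha^{1-1/p}}{3}\left(\nu\,h_{\theta}(w)-\lambda\alpha\right).
\end{align}

If $\theta$ and $\theta'$ differ in one coordinate, the Kullback--Leibler divergence between the corresponding laws of the sample is
\begin{align*}
\frac{n\alpha}{d}\,\nu\log\frac{1+\nu}{1-\nu}\leq\frac{3n\alpha\nu^{2}}{d}.
\end{align*}
When this is at most $1/2$, Pinsker's inequality bounds their total variation distance by $1/2$. For uniform $\theta$, each event $\{\theta_j\what_j\leq 0\}$ then has probability at least $1/4$, and (\ref{eqn:reverse}) applies. The choice $\nu=(d/n)^{1/3}/2$ and $\alpha=\nu/(16\max\{1,\lambda\})$ meets this requirement. By (\ref{eqn:lower_b}), with probability greater than $\delta$,
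\begin{align*}
g(\what)\geq\frac{\alpha^{1-1/p}\nu}{48}\geq c\left(\frac{d}{n}\right)^{\frac{2}{3}-\frac{1}{3p}}.
\end{align*}

\paragraph{Step 4: the confidence term in (b)}

Let $\varphi(t)=\int_{1-t}^{1}\sigma$, which is the spectral risk of a Bernoulli variable with mean $t$. Put $\nu=\sqrt{\ell/(48n)}\leq 1/4$, and let $V$ be Bernoulli with mean $1/2\pm\nu$. Choose $(x,y)$ so that
\begin{align*}
\langle x,w\rangle-y=\frac{(1-w_1)V+(1+w_1)\varphi(1/2)}{4}.
\end{align*}
This is non-negative on $\WW$, and at most $1$ in absolute value on $[-2,2]^{d}$. For $w\in\WW$,
\begin{align*}
\srisk(w)=\frac{\varphi(1/2)}{2}+\frac{1-w_1}{4}\left[\varphi(1/2\pm\nu)-\varphi(1/2)\right].
\end{align*}
The bracket has sign $\pm$ and magnitude at least $\nu\sigma(1/4)\geq\mu\nu/4$. Hence $\pm w_1\leq 0$ implies $g(w)\geq\mu\nu/16$. The two laws of the sample have Kullback--Leibler divergence at most $12n\nu^{2}=\ell/4$. By the Bretagnolle--Huber inequality, under one of them the event $\pm\what_1\leq 0$ has probability at least $\mathrm{e}^{-\ell/4}/4=\delta^{1/4}/4$, which exceeds $\delta$ for $\delta\leq 1/8$. Part (b) follows by using whichever of Steps 3 and 4 gives the larger bound.
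\end{proof}

\begin{proof}[Proof of the claim in Remark \ref{rmk:flat}]
Use the construction of Step 3 with $\alpha=u_0$ and $\nu=\sqrt{d/n}/3$. Since $\sigma$ is constant on $(1-\alpha,1)$, inequality (\ref{eqn:lower_b}) holds with $\lambda=0$. The divergence is at most $1/3$, so for $p=\infty$ we get $g(\what)\geq u_0\sqrt{d/n}/72$ with probability at least $1/7$. The matching upper bound is Theorem \ref{thm:heavy} with $p=2$.
\end{proof}

\end{document}
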